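\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\tc}{t_{\mathrm{coal}}}

\begin{document}

\title{Stochastic Rounding Corrects Itself: Quantized Consensus and S-NEAR-DGD Without Error Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed averaging and the stochastic gradient method S-NEAR-DGD when every message is rounded at random to a grid and no error correction is applied. The network average is then not preserved, and bounds that treat rounding as additive noise grow without limit in the number of consensus rounds. We show that this growth does not occur, because rounding conserves a function of pairs of nodes that averaging can only decrease. We obtain an error bound independent of the number of rounds and of the network, and we find the order of the time to exact agreement on every network. We also give a necessary and sufficient condition for the agreed value to be asymptotically distributed as a single rounding of the true average. It holds on expanders and on tori of dimension at least two, and fails on rings. For smooth strongly convex objectives, the uncorrected method converges linearly to a neighborhood of the solution under every consensus schedule. Our bound on the contribution of rounding does not depend on the schedule, the steplength or the network, and its leading term is tight.
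\end{abstract}

\section{Introduction}

Averaging with neighbors has been the basic tool of distributed computation since the 1980s~\cite{tsitsiklis}, with uses that range from sensor networks to machine learning. In \emph{consensus optimization}, the $n\ge2$ nodes of a connected, undirected network cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb{R}^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ has access to $f_i$. Distributed gradient descent~\cite{no} alternates gradient steps with averaging steps. NEAR-DGD~\cite{berahas} allows any number $t(k)$ of averaging rounds at iteration $k$, and the S-NEAR-DGD method of Iakovidou and Wei~\cite{iw} extends it to stochastic gradients and randomly distorted messages.

S-NEAR-DGD uses \emph{error correction}: after averaging, each node adds back the difference between its value and the message it sent. This preserves the network average, but the node must carry a state that is more precise than its messages. A node that keeps only the rounded value runs the uncorrected scheme, called variant Q.2 in~\cite{iw}. For this variant, the communication error bound in~\cite{iw} is proportional to the number of rounds. When $t(k)=k$, the resulting optimality bound grows linearly in $k$, and the authors infer that the method diverges.

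Divergence is real for noise whose variance is bounded below. However, the example given in~\cite{iw}, and the one used in its experiments, is stochastic rounding. The variance of stochastic rounding depends on the state and vanishes on the grid. This paper determines what the uncorrected scheme computes in that case, how long it takes, and how much accuracy it loses.

\subsection{Literature review}

\subsubsection{Distributed methods with inexact communication}
Under additive noise the network average performs a random walk, and the disagreement between nodes depends on the topology~\cite{xbk}. The usual remedies modify the algorithm, through error correction~\cite{frasca,iw}, vanishing consensus weights~\cite{kar,reisizadeh,michelusi} or the transmission of differences~\cite{choco}. We leave the algorithm unchanged.

\subsubsection{Quantized consensus without correction}
Rounding down is treated in~\cite{noot}. The consensus process studied here is due to Aysal, Coates and Rabbat~\cite{aysal}, which is the closest earlier work; pairwise versions appear in~\cite{carli}. They prove that the nodes agree almost surely on a grid point whose expectation is the true average, and that the range of the quantized values never grows. They also give spectral estimates for the error and for the contraction toward two adjacent levels. The range property already bounds the error uniformly in time, but that bound does not vanish as the grid is refined. To our knowledge, neither the law of the limit nor the order of the agreement time was known on general networks.

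For a different process, discrete incremental voting, concentration of the limit on the two integers nearest the mean has been proved on expanders~\cite{cooper,berenbrink}. We borrow from the theory of the voter model its duality with coalescing walks~\cite{holley} and a disjoint-occurrence argument~\cite{bk}. Our criterion resembles the mean-field conditions of~\cite{oliveira}.

\subsubsection{Stochastic rounding in numerical computation}
A small update to a grid point has rounding variance proportional to the size of the update. This gives single-machine stochastic gradient descent an error floor independent of the steplength~\cite{li}. The argument does not carry over to a network, where averaging keeps moving values off the grid. Croci and Giles~\cite{croci} analyze stochastic rounding for the heat equation, with bounds that grow under mesh refinement in one and two dimensions.

\subsection{Contributions}

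Let $\delta$ be the grid spacing. Our results rest on a conservation law (Lemma~\ref{lem:cons}).
\begin{enumerate}
\item After any number of rounds on any network, the mean square error per node is at most $\frac{\delta}{2n^2}\sum_{i,j}|y_i-y_j|+\frac{\delta^2}{4}$, where the $y_i$ are the inputs. Disagreement decays at the unquantized rate down to $2\delta$ (Lemmas~\ref{lem:comm} and~\ref{lem:dis}).
\item The agreed value is asymptotically a single stochastic rounding of the true average, which is the best possible unbiased grid-valued output, if and only if bounded inputs mix before two random walks meet (Theorems~\ref{thm:rate} and~\ref{thm:iff}).
\item On every network, the worst-case agreement time is, up to absolute constants, the unquantized averaging time plus the coalescence time (Theorem~\ref{thm:time}).
\item Uncorrected S-NEAR-DGD does not diverge under any schedule, and we bound its error neighborhood (Theorems~\ref{thm:opt} and~\ref{thm:plus}). The leading rounding term is tight within a factor of $8$ (Proposition~\ref{prop:opt}).
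\end{enumerate}
Section~\ref{sec:algo} describes the method and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:tight} gives lower bounds and examples, and Section~\ref{sec:end} concludes.

\subsection{Notation}
For $x=(x_1,\dots,x_n)$ we write $\bar x=\frac1n\sum_ix_i$, $x^\perp=(x_i-\bar x)_i$ and $\|x\|_n^2=\frac1n\sum_i\|x_i\|^2$. Matrices are boldface, $w^t_{ij}$ is an entry of $\mathbf W^t$, $\mathbf M=1_n1_n^T/n$, and $\langle\mathbf A,\mathbf B\rangle=\sum_{i,j}a_{ij}b_{ij}$. Total variation distance is $\tv$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

\section{The uncorrected S-NEAR-DGD method}\label{sec:algo}

We work under the following assumptions.

\begin{assum}\textbf{(Local objectives)}
Every $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and denote the solution of~\eqref{eq:prob} by $x^\star$.
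\end{assum}

\begin{assum}\textbf{(Consensus matrix)}
The matrix $\mathbf W$ is symmetric and doubly stochastic, and is positive exactly on the diagonal and on the edges of the network.
\end{assum}

Hence $\beta=\|\mathbf W-\mathbf M\|<1$. We set
\[
\theta=\frac1{n(1-\beta)}.
\]

\begin{assum}\textbf{(Stochastic gradients)}
Given the past, the estimates $g_{i,k}$ of $\nabla f_i(x_{i,k})$ are unbiased, independent across nodes, and have variance at most $\sigma^2$.
\end{assum}

\begin{assum}\textbf{(Stochastic rounding)}
The operator $\Q$ moves each coordinate to one of the two endpoints of its cell in the grid $\delta\mathbb Z$, so that $\E\Q[a]=a$. It uses fresh independent randomness for every node, coordinate and round.
\end{assum}

At iteration $k\ge1$, node $i$ forms $y_{i,k}=x_{i,k-1}-\alpha g_{i,k-1}$. Starting from these vectors, the nodes perform $t(k)\ge1$ rounds of
\begin{equation}\label{eq:round}
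x_i\leftarrow\sum_{j=1}^nw_{ij}\Q[x_j],
\end{equation}
and the result is $x_{i,k}$. The corrected method of~\cite{iw} adds $x_i-\Q[x_i]$ to the right-hand side of~\eqref{eq:round}. The schedules $t(k)=t$ and $t(k)=k$ are called S-NEAR-DGD$^t$ and S-NEAR-DGD$^+$.

\section{Convergence Analysis}\label{sec:analysis}

We first study the consensus rounds alone, and then return to optimization. Until Section~\ref{sec:opt} we take $p=1$ and $\delta=1$, and consider
\begin{equation}\label{eq:proc}
x^0=y,\qquad q^t=\Q[x^t],\qquad x^{t+1}=\mathbf Wq^t .
\end{equation}
Let $T$ be the first time at which all entries of $q^t$ are equal, and let $c$ be their common value. The time $T$ is almost surely finite~\cite{aysal}; this also follows from Theorem~\ref{thm:time}.

\subsection{Preliminaries}

Let $v(a)=\Var\Q[a]$. This function is $1$-Lipschitz, is at most $1/4$, and vanishes on $\mathbb Z$. The function $\phi(a)=\E\Q[a]^2=a^2+v(a)$ is the piecewise linear interpolant of $a^2$ on $\mathbb Z$, so it is convex. If $Z$ is integer-valued with mean $a$ and $h$ is convex, Jensen's inequality for the interpolant of $h$ gives
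\begin{equation}\label{eq:min}
\E h(Z)\ge\E h(\Q[a]),\qquad\text{and in particular}\qquad\Var Z\ge v(a).
\end{equation}
In~\eqref{eq:proc} we have $\E q^t=\mathbf W^ty$, and any interval with integer endpoints that contains the $y_i$ contains all later values. The average $\bar x^t$ is a bounded martingale converging to $c$. Its increments have conditional variance
\begin{equation}\label{eq:inc}
\frac1{n^2}\sum_iv(x_i^t)\le\frac1{4n}.
\end{equation}

For two independent roundings $\Q$ and $\Q'$, define
\[
m(a,b)=\E\big|\Q[a]-\Q'[b]\big|,\qquad S(a,b)=ab+\tfrac12m(a,b).
\]
Since $\E|\Q[a]-l|=|a-l|$ for integer $l$, we have $m(a,b)=\E|a-\Q'[b]|$. Thus $m$ is convex and $1$-Lipschitz in each argument. Also $m(a,a)=2v(a)$, so $S(a,a)=\phi(a)$. We write $\mathbf m(x)$ and $\mathbf S(x)$ for the matrices with entries $m(x_i,x_j)$ and $S(x_i,x_j)$.

Let $\xi,\xi'$ be independent copies of $\Q[x_I]$, where $I$ is a uniformly random node. We measure the spread of $x$ by
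\[
U(x)=\tfrac12\E(\xi-\xi')^2=\|x^\perp\|_n^2+\frac1n\sum_iv(x_i),\qquad
\Gamma(x)=\tfrac12\E|\xi-\xi'|=\frac1{2n^2}\sum_{i,j}m(x_i,x_j).
\]
Integrality, the Cauchy--Schwarz inequality and the Lipschitz property give, respectively,
\begin{equation}\label{eq:GU}
\Gamma\le U,\qquad\Gamma\le\sqrt{U/2},\qquad\Gamma(x)\le\frac1{2n^2}\sum_{i,j}|x_i-x_j|+\frac14 .
\end{equation}

\begin{lem}\textbf{(Conservation law)}\label{lem:cons}
Let $x\in\mathbb R^n$ and $q=\Q[x]$. Then $\E\mathbf S(q)=\mathbf S(x)$ and, entrywise,
\[
\E\,\mathbf S(\mathbf Wq)\le\mathbf W\mathbf S(x)\mathbf W .
\]
\end{lem}

\begin{proof}
For $i\ne j$, independence gives $\E q_iq_j=x_ix_j$ and $\E|q_i-q_j|=m(x_i,x_j)$. For $i=j$, we have $\E S(q_i,q_i)=\E q_i^2=\phi(x_i)=S(x_i,x_i)$. This proves the identity. Convexity of $S$ in each argument gives
$S((\mathbf Wq)_i,(\mathbf Wq)_j)\le\sum_{a,b}w_{ia}w_{jb}S(q_a,q_b)$,
and taking expectations proves the inequality.
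\end{proof}

On the diagonal, the variance added by rounding is exactly offset by the loss of the term $m(x_i,x_i)/2$. The noise is therefore drawn from a finite budget, as the next lemma shows.

\begin{lem}\textbf{(Bounded communication error)}\label{lem:comm}
For all $t\ge0$ and all $i$,
\begin{gather}
\Var q_i^t\le\frac12\sum_{a,b}w^t_{ia}w^t_{ib}\,m(y_a,y_b),\label{eq:node}\\
\E\|x^t-\mathbf W^ty\|_n^2\le\E\|q^t-\mathbf W^ty\|_n^2\le\Gamma(y).\label{eq:total}
\end{gather}
For every $z\in\mathbb R$, the process $(\bar x^t-z)^2+\Gamma(x^t)$ is a supermartingale. In particular $\Var c\le\Gamma(y)$.
\end{lem}

\begin{proof}
Iterating Lemma~\ref{lem:cons} gives $\E\mathbf S(q^t)\le\mathbf W^t\mathbf S(y)\mathbf W^t$, and the diagonal entries yield~\eqref{eq:node}.

With $F_l(a)=\Pb(\Q[a]>l)$ we have $m(a,b)=\sum_{l\in\mathbb Z}[F_l(a)+F_l(b)-2F_l(a)F_l(b)]$. So the quadratic form of $\mathbf m(y)$ is nonpositive on vectors orthogonal to $1_n$. The matrix $\mathbf W^{2t}-\mathbf M$ is positive semidefinite and annihilates $1_n$. Therefore
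\begin{equation}\label{eq:nd}
\frac1{2n}\langle\mathbf W^{2t},\mathbf m(y)\rangle\le\frac1{2n}\langle\mathbf M,\mathbf m(y)\rangle=\Gamma(y).
\end{equation}
Averaging~\eqref{eq:node} over $i$ gives the second inequality in~\eqref{eq:total}. The first holds because $\E[q^t\mid x^t]=x^t$.

Finally, the mean of the entries of $\mathbf S(x)$ is $\bar x^2+\Gamma(x)$. This is a supermartingale by Lemma~\ref{lem:cons}, and $\bar x^t$ is a martingale.
\end{proof}

The corresponding bound in~\cite{iw} is $t/4$ in place of $\Gamma(y)$. Our proof uses no connectivity, and it applies to any deterministic sequence of doubly stochastic matrices after $\mathbf W^{2t}$ is replaced by $\mathbf A^T\mathbf A$, where $\mathbf A$ is their product.

We next bound the disagreement. We allow inputs between rounds, which will later be the gradient steps.

\begin{lem}\textbf{(Bounded distance to average)}\label{lem:dis}
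Let $x^{t+1}=\mathbf W\Q[x^t+e^t]$, where $x^0$ and the $e^t$ are square-integrable and $e^t$ is determined before the roundings of round $t$. Set $u_t=(\E U(x^t))^{1/2}$ and $\epsilon_t=(\E\|e^t\|_n^2)^{1/2}$. Then
\[
u_t\le\beta^tu_0+2\sum_{j<t}\beta^{t-j}\epsilon_j+2 .
\]
\end{lem}

\begin{proof}
Let $d_t=(\E\|(x^t)^\perp\|_n^2)^{1/2}$. Then $d_{t+1}\le\beta(d_t+\epsilon_t+\frac12)$ and $d_t\le u_t\le d_t+\frac12$, which proves the claim when $\beta\le3/4$.

If $\beta>3/4$, choose $s$ with $3/8<\beta^s\le1/2$. For $0\le l\le s$ define
\[
U_l(x)=\frac1n\langle\mathbf W^{2l},\mathbf S(x)\rangle-\bar x^2=\|\mathbf W^lx^\perp\|_n^2+\frac1{2n}\langle\mathbf W^{2l},\mathbf m(x)\rangle ,
\]
so that $U_0=U$. Three facts hold for random $x$ and $e$.

(a) By~\eqref{eq:nd} and~\eqref{eq:GU}, $U_l\le\beta^{2l}U+\sqrt{U/2}$. Since $2\beta^l\ge1/\sqrt2$, the bound $\E U(x)\le z^2$ with $z\ge0$ implies $\E U_l(x)\le(\beta^lz+1)^2$.

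(b) The Lipschitz property of $m$ gives $U_l(x+e)\le(\sqrt{U_l(x)}+\beta^l\|e\|_n)^2+\|e\|_n$. Suppose that $\E U_l(x)\le z^2$ with $z\ge2$, and let $\epsilon=(\E\|e\|_n^2)^{1/2}$. Since $2z\beta^l\ge1$, we get $\E U_l(x+e)\le(z+2\beta^l\epsilon)^2$.

(c) For $l\ge1$, Lemma~\ref{lem:cons} and Jensen's inequality for the average give $\E U_{l-1}(\mathbf W\Q[x])\le\E U_l(x)$.

Split the $t$ rounds into a first block of length at most $s$, followed by blocks of length $s$. Within a block, track $U_l$, where $l$ is the number of rounds left in the block. Apply (a) at the start of the block, and (b) and (c) in each round. The first block starts from the bound $z=\beta^lu_0+2$. At the start of each later block, (a) turns a bound $B+2$ into $\beta^s(B+2)+1\le\beta^sB+2$. The claim follows by induction on the blocks.
\end{proof}

Additive noise would leave a disagreement of order $\sqrt n$ on a ring~\cite{xbk}. Rounding leaves at most $2$ on every network.

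The drift of the average has an exact expression. Let $X_s,Y_s$ be independent random walks with transition matrix $\mathbf W$ and uniform starting points. Let $P(l)$ be the probability that $X_s=Y_s$ for some $0\le s<l$. By stationarity $P$ is subadditive, and $P(1)=1/n$. Let $\nu_l(i,s)$ be the probability that the \emph{last} such meeting occurs at time $s$ and node $i$. Then $\nu_l$ has total mass $P(l)$.

\begin{lem}\textbf{(Last meeting formula)}\label{lem:meet}
We have $\Var\bar x^l=\sum_{i,s}\nu_l(i,s)\Var q_i^s$. Hence, if the $y_i$ lie in an interval of length $R$ with integer endpoints,
\begin{equation}\label{eq:meet}
\sum_{i,s}\nu_l(i,s)\,v\big((\mathbf W^sy)_i\big)\le\Var\bar x^l\le\frac R4P(l).
\end{equation}
\end{lem}

\begin{proof}
Put $v_{j,r}=\E v(x_j^r)$. By~\eqref{eq:inc}, $\Var\bar x^l=\E\sum_{r<l}1\{X_r=Y_r\}\,v_{X_r,r}$. Condition on a last meeting at $(i,s)$. By the Markov property and the symmetry of $\mathbf W$, for $r\le s$ the positions $X_r,Y_r$ are then independent with law $(w^{s-r}_{ij})_j$. The conditional expectation of the sum is therefore $\sum_{r\le s}\sum_j(w^{s-r}_{ij})^2v_{j,r}$. This equals $\Var q_i^s$, because $q^s-\mathbf W^sy=\sum_{r\le s}\mathbf W^{s-r}(q^r-x^r)$ and the rounding errors are uncorrelated.

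The lower bound follows from~\eqref{eq:min}. The upper bound follows from~\eqref{eq:node}, since two i.i.d.\ variables in an interval of length $R$ have mean distance at most $R/2$.
\end{proof}

Our last preliminary result concerns
\[
\Psi(x)=U(x)-v(\bar x)=\frac1n\sum_i\phi(x_i)-\phi(\bar x)\ge0,
\]
which vanishes exactly when all $x_i$ lie in one closed grid cell.

\begin{lem}\textbf{(Collapse onto two levels)}\label{lem:two}
Suppose that in~\eqref{eq:proc}, for all $t\ge t_0$, we have $\E U(x^t)\le B$ and $\E\|\mathbf W^s(x^t)^\perp\|_n^2\le\eta$. Let $K=32(1+B)$. Then for all integers $r\ge0$ and $t\ge t_0+rs$,
\[
\E\Psi(x^t)\le\frac K{r+1}+\sqrt{K\eta}.
\]
\end{lem}

\begin{proof}
We first show that every $x$ satisfies
\begin{equation}\label{eq:gap}
U-\Gamma\ge\frac{\Psi^2}{16(1+\Psi)} .
\end{equation}
If $\Psi>1$, then $U>1$ and $U-\Gamma\ge U-\sqrt{U/2}\ge\Psi/4$. So let $\Psi\le1$. By an integer translation and a reflection, we may assume $\E\xi\in[0,\frac12]$. Let $h(z)=|z|(|z|-1)$, and let $N=\E\xi_-$ be the mean of the negative part of $\xi$. Then
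\[
U-\Gamma=\tfrac12\E h(\xi-\xi'),\qquad\Psi=\E\xi(\xi-1)=\E h(\xi)+2N,\qquad N\le\E\xi_+\le N+\tfrac12 .
\]
When $\xi\xi'<0$ we have $h(\xi-\xi')\ge2|\xi\xi'|$, so $U-\Gamma\ge2N^2$. This proves~\eqref{eq:gap} if $N\ge\Psi/4$. Otherwise $\E h(\xi)\ge\Psi/2$ and $N<1/4$, so both $\Pb(\xi'\le0)$ and $\Pb(\xi'\ge0)$ are at least $1/4$. Since $h(\xi-\xi')\ge h(\xi)$ when $\xi\xi'\le0$, we get $U-\Gamma\ge\E h(\xi)/8\ge\Psi/16$. This proves~\eqref{eq:gap}.

By convexity of $\phi$, the sequence $\sum_i\E\phi(x_i^t)$ is nonincreasing and $\E\phi(\bar x^t)$ is nondecreasing. So $\E\Psi(x^t)$ is nonincreasing. Moreover,~\eqref{eq:total} gives
$\frac1n\sum_i\E\phi(x^s_i)=\E\|q^s\|_n^2\le\bar y^2+\|\mathbf W^sy^\perp\|_n^2+\Gamma(y)$.
Subtracting $\E\phi(\bar x^s)\ge\phi(\bar y)$ yields
\[
\E\Psi(x^s)\le\Psi(y)-\big(U(y)-\Gamma(y)\big)+\|\mathbf W^sy^\perp\|_n^2 .
\]
Apply this at time $t_0+rs$, and note that the right-hand side of~\eqref{eq:gap} is convex in $\Psi$. The numbers $\psi_r=\E\Psi(x^{t_0+rs})\le B$ then satisfy $\psi_{r+1}\le\psi_r-2\psi_r^2/K+\eta$. As long as $\psi_r^2>K\eta$, this implies $1/\psi_{r+1}\ge1/\psi_r+1/K$. Monotonicity and $\psi_0\le K$ complete the proof.
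\end{proof}

\subsection{Main Analysis: Consensus}

We now bound the variance of the agreed value, identify its law, and find the time needed to reach it.

\begin{thm}\textbf{(Bounded drift)}\label{thm:drift}
With $u=\sqrt{U(y)}$, for every $t$,
\[
\Var\bar x^t\le\Var c\le2+2\theta\ln(1+u/\theta).
\]
\end{thm}

\begin{proof}
The first inequality holds because $\bar x^t=\E[c\mid x^t]$. For any $s$, use~\eqref{eq:inc} up to time $s$ and Lemma~\ref{lem:comm} afterwards. With~\eqref{eq:GU} and Lemma~\ref{lem:dis}, this gives
\[
\Var c\le\frac s{4n}+\E\Gamma(x^s)\le\frac s{4n}+\frac{\beta^su+2}{\sqrt2}.
\]
Take $s=0$ if $u\le\theta$ and $s=\lceil\ln(u/\theta)/(1-\beta)\rceil$ otherwise. In both cases $\beta^su\le\min\{u,\theta\}\le\theta\ln(1+u/\theta)/\ln2$, and the claim follows.
\end{proof}

By~\eqref{eq:min}, no unbiased integer-valued estimate of $\bar y$ beats $\Q[\bar y]$ under any convex loss. We compare $c$ with this ideal output through the excess variance $\mathcal E(y)=\Var c-v(\bar y)=\E c^2-\phi(\bar y)$. For every $t$,
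\begin{equation}\label{eq:excess}
\tv(c,\Q[\bar y])\le\mathcal E(y)\le\E\Psi(x^t)+\E\phi(\bar x^t)-\phi(\bar y).
\end{equation}
To see the first inequality, translate so that $\bar y\in[0,1)$. Then $\mathcal E(y)=\E c(c-1)$, while $\E c=\bar y$ implies that $\tv$ is at most $\frac12\E[(1+|c|+|c-1|)1\{c\notin\{0,1\}\}]\le\E c(c-1)$. The second inequality follows from $\Var(c\mid x^t)\le\Gamma(x^t)\le U(x^t)$. Since $v$ is $1$-Lipschitz, we also have
\begin{equation}\label{eq:phi}
\E\phi(\bar x^t)-\phi(\bar y)\le\Var\bar x^t+\sqrt{\Var\bar x^t}.
\end{equation}

\begin{thm}\textbf{(The network rounds the true average)}\label{thm:rate}
Let $\theta\le1/2$, $u=\sqrt{U(y)}$ and $\epsilon=\big[\theta\big(\ln^2(1/\theta)+\ln(1+u)\big)\big]^{1/2}$. Then
\[
\tv(c,\Q[\bar y])\le\mathcal E(y)\le C(\epsilon+\epsilon^2).
\]
\end{thm}

\begin{proof}
Set
\[
t_0=\Big\lceil\frac{\ln(1+u)}{1-\beta}\Big\rceil,\qquad s=\Big\lceil\frac{\ln(1/\theta)}{1-\beta}\Big\rceil,\qquad J=\lceil\theta^{-1/2}\rceil,\qquad t_1=t_0+Js .
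\]
Then $t_0/n\le C\epsilon^2$ and $Js/n\le C\epsilon$. By~\eqref{eq:inc} and~\eqref{eq:phi}, $\E\phi(\bar x^{t_0})-\phi(\bar y)\le C(\epsilon+\epsilon^2)$.

By Lemma~\ref{lem:dis}, we may apply Lemma~\ref{lem:two} with $B=9$ and $\eta=9\theta$. It gives $\E\Psi(x^t)\le C/(r+1)$ for $r\le J$ and $t\ge t_0+rs$. Hence
\begin{equation}\label{eq:sumpsi}
\E\Psi(x^{t_1})\le C\epsilon,\qquad\frac1n\sum_{t_0\le t<t_1}\E\Psi(x^t)\le C\epsilon^2 .
\end{equation}

It remains to bound the growth of $\E\phi(\bar x^t)$ between $t_0$ and $t_1$. Let $a_t$ be $\bar x^t$ minus an integer nearest to $\bar x^{t_0}$. An integer shift changes $\phi$ by an affine function, so this growth equals $\E\phi(a_{t_1})-\E\phi(a_{t_0})$. We have $\phi(a)=|a|$ on $[-1,1]$, and $\phi(a)\le|a|+(|a|-\frac12)^2$ elsewhere. Since $|a_{t_0}|\le\frac12$, the growth is at most
\[
\E|a_{t_1}|-\E|a_{t_0}|+\E(a_{t_1}-a_{t_0})^2 .
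\]
The last term is at most $Js/(4n)\le C\epsilon$. The conditional variance of $a_{t+1}$ is at most $U(x^t)/n\le(\Psi(x^t)+|a_t|)/n$. Concavity of the square root therefore gives
\[
\E\sqrt{a_{t+1}^2+\epsilon^2}\le\E\sqrt{a_t^2+\epsilon^2}+\frac1{2n}\Big(1+\frac{\E\Psi(x^t)}\epsilon\Big).
\]
Summing and using~\eqref{eq:sumpsi} shows that $\E|a_{t_1}|\le\E|a_{t_0}|+C\epsilon$. Now apply~\eqref{eq:excess} at time $t_1$.
\end{proof}

The power of $\theta$ is optimal. For $\mathbf W=\mathbf M$, with half of the inputs equal to $\frac12$ and half to $-\frac12$, we have $\theta=1/n$ and $\Pb(c\ne0)=\E|\bar q^0|\ge\sqrt\theta/C$.

A small $\theta$ is not necessary, however. To state the exact condition, define
\[
D(l)=\max_{z\in[0,1]^n}\|\mathbf W^lz^\perp\|_n^2,\qquad\Xi=\sup_{l\ge1}P(l)D(l),\qquad\varepsilon_R=\sup_{y\in[0,R]^n}\tv(c,\Q[\bar y]).
\]
The number $\Xi$ is small when unquantized averaging flattens every bounded input before two walks have an appreciable chance to meet.

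\begin{thm}\textbf{(Necessary and sufficient condition)}\label{thm:iff}
For every network and every integer $R\ge2$,
\[
\Xi^4/C\le\varepsilon_R\le C_R\big(\sqrt\Xi+1/n\big)^{1/3},
\]
where $C_R$ depends only on $R$. Hence, along any sequence of networks with $n\to\infty$, we have $\varepsilon_R\to0$ if and only if $\Xi\to0$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\eta=\sqrt\Xi+1/n$; we may assume $\eta<1$. The function $P$ tends to $1$ in steps of at most $1/n$. So some $l$ has $\eta\le P(l)\le2\eta$, and then $D(l)\le\Xi/\eta\le\eta$. Let $r=\lceil\eta^{-1/3}\rceil$. Lemma~\ref{lem:two}, with $t_0=0$, $s=l$, $B=R^2$ and $R^2\eta$ in place of $\eta$, gives $\E\Psi(x^{rl})\le C_R\eta^{1/3}$. By~\eqref{eq:meet}, $\Var\bar x^{rl}\le RrP(l)/4\le R\eta^{2/3}$. The bound follows from~\eqref{eq:excess} and~\eqref{eq:phi}.

\emph{Lower bound.} Write $\varepsilon=\varepsilon_R$. Let $z\in[-1,1]^n$ have mean zero, and take $y=z/2$. Then $c\in\{-1,0,1\}$ and $\Q[\bar y]=0$. By translation invariance, $\Var c=\Pb(c\ne0)\le\varepsilon$. Since $v(a)\ge a^2$ for $|a|\le\frac12$, inequality~\eqref{eq:meet} gives, for every $t$ and every such $z$,
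\begin{equation}\label{eq:flat}
\sum_{i,s}\nu_t(i,s)(\mathbf W^sz)_i^2\le4\varepsilon .
\end{equation}
Fix $l\ge1$, let $z_0$ attain $D(l)$, and set $z=\mathbf W^lz_0^\perp$. Let $z^2$ be its entrywise square, which has mean $D(l)$. Let $V(i,s)=(\mathbf W^sz^2)_i-(\mathbf W^sz)_i^2$ be the variance of $z$ under row $i$ of $\mathbf W^s$. Applying~\eqref{eq:flat} to $z$ and to $z^2-D(l)1_n$ gives
\begin{equation}\label{eq:V}
\|V-D(l)\|_{L^2(\nu_t)}\le4\sqrt\varepsilon .
\end{equation}

We bound $V$ from above with the maximal inequality of~\cite{npss}: for a stationary reversible finite Markov chain $Z_s$ and a real function $h$,
\[
\E\max_{s\le t}\big(h(Z_s)-h(Z_0)\big)^2\le Ct\,\E\big(h(Z_1)-h(Z_0)\big)^2 .
\]
Apply it to the walk together with a uniformly initialized bit that flips at every step, and to $h(i,0)=z_i$, $h(i,1)=(\mathbf Wz)_i$. The one-step expectation is
\[
\|z\|_n^2-\|\mathbf Wz\|_n^2\le\max_{|\lambda|\le1}\lambda^{2l}(1-\lambda^2)\le1/l .
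\]
Conditioning on the initial bit, we find that $A_X=\max_{s<t}\big(h(X_s,s\bmod2)-z_{X_0}\big)^2$ satisfies $\E A_X\le C(t-1)/l$. Define $A_Y$ in the same way.

Given a last meeting at $(i,s)$, the points $X_0,Y_0$ are independent with law $(w^s_{ij})_j$. So $V(i,s)^2$ is at most the conditional expectation of
\[
\big(z_{X_0}-h(i,s\bmod2)\big)^2\big(z_{Y_0}-h(i,s\bmod2)\big)^2\le A_XA_Y .
\]
The two walks are independent, so $\|V\|_{L^2(\nu_t)}\le\E A_X\le C(t-1)/l$.

Take $t=\lceil l/r\rceil$ for an integer $r\ge1$. Then $P(t)\ge P(l)/r$, and~\eqref{eq:V} gives $D(l)\sqrt{P(l)/r}\le4\sqrt\varepsilon+C/r$. Optimizing over $r$ yields $P(l)D(l)\le D(l)\sqrt{P(l)}\le C\varepsilon^{1/4}$.
\end{proof}

We turn to the agreement time. Let $\bar d(t)$ be the largest total variation distance between two rows of $\mathbf W^t$. It is submultiplicative and at least $\beta^t$~\cite{lp}. The time $\tm(1/R)=\min\{t:\bar d(t)\le1/R\}$ is the number of unquantized rounds needed to shrink every range of $R$ to $1$.

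Let $\mathbf B_1,\mathbf B_2,\dots$ be independent random matrices with independent rows, in which row $i$ is the $a$-th unit vector with probability $w_{ia}$. The rows of $\mathbf B_1\cdots\mathbf B_s$ mark the positions of coalescing walks started from all nodes. Let $A_s$ be the set of these positions and $\pi_s=\Pb(|A_s|\ge2)$. The expected coalescence time is $\tc=\sum_{s\ge0}\pi_s$.

\begin{thm}\textbf{(Time to exact agreement)}\label{thm:time}
For every network and every integer $R\ge2$,
\[
\tfrac1{10}\big(\tm(1/R)+\tc\big)\le\sup_{y\in[0,R]^n}\E T\le3\,\tm(1/R)+15\,\tc .
\]
\end{thm}

\begin{proof}
For an integer vector $q$, the entries of $\mathbf B_1q$ are independent integers with means $(\mathbf Wq)_i$. Applying~\eqref{eq:min} to one coordinate at a time gives $\E h(\Q[\mathbf Wq])\le\E h(\mathbf B_1q)$ for convex $h$. The right-hand side is again convex in $q$, so by induction
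\begin{equation}\label{eq:cx}
\E[h(q^{t+s})\mid q^t]\le\E[h(\mathbf B_1\cdots\mathbf B_sq^t)\mid q^t].
\end{equation}

\emph{Upper bound.} Let $t=\tm(1/R)$ and $Z=\bar x^t$. Since $U(y)\le R^2/4$, Lemma~\ref{lem:dis} gives $\frac1n\sum_b\E(q_b^t-Z)^2\le(5/2)^2$. By~\eqref{eq:cx}, every node $a$ satisfies
\[
\E(q_a^{3t}-Z)^2\le\sum_bw^{2t}_{ab}\,\E(q_b^t-Z)^2\le(5/2)^2+R^2\bar d(2t)\le9 .
\]
Now apply~\eqref{eq:cx} to the range $h(q)=\max_iq_i-\min_iq_i$, which is at least $1$ before agreement:
\[
\Pb(T>3t+s)\le\E\Big[1\{|A_s|\ge2\}\sum_{a\in A_s}|q_a^{3t}-Z|\Big]\le3\,\E\big[|A_s|\,1\{|A_s|\ge2\}\big].
\]

We claim that $\Pb(|A_s|\ge j+2)\le\pi_s\Pb(|A_s|\ge j)$. Reveal the walks one at a time until $j$ distinct endpoints have appeared. If $|A_s|\ge j+2$, two further walks avoid each other and all revealed paths, so they use only unrevealed rows of the matrices. Resampling the revealed rows gives a system with the original law, independent of what was revealed, in which these two walks still do not meet. This event has probability at most $\pi_s$, which proves the claim.

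Thus $\Pb(|A_s|\ge j)\le\pi_s^{\lfloor j/2\rfloor}$. When $\pi_s\le\frac12$, summing over $j$ gives $\Pb(T>3t+s)\le15\pi_s$, and otherwise this inequality is trivial. Summing over $s$ proves the upper bound.

\emph{Lower bound.} For $q\in\{0,1\}^n$, the vectors $\Q[\mathbf Wq]$ and $\mathbf B_1q$ have the same law. Independent fair bits as inputs therefore give $\Pb(T>s)\ge\pi_s/2$, so the supremum is at least $\tc/2$. It now suffices to show that it is also at least $\tm(1/R)/8$. For $R<4$ this follows from $\bar d(s)\le\pi_s\le\tc/(s+1)$.

For $R\ge4$, let $t=\tm(\sqrt{2/R})-1$. Choose $y\in\{0,R\}^n$ and nodes $a,b$ with $\E(q_a^t-q_b^t)=R\bar d(t)>\sqrt{2R}$. By~\eqref{eq:node}, each of $q_a^t,q_b^t$ has variance at most $R/4$, so their difference has variance at most $R$. Chebyshev's inequality gives $\Pb(T>t)\ge\frac12$, and hence $\E T\ge(t+1)/2$. Finally, $\tm(1/R)\le4(t+1)$ by submultiplicativity.
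\end{proof}

\subsection{Main Analysis: Optimization}\label{sec:opt}

We return to general $p$ and $\delta$. The quantities $U$ and $\Gamma$ are now computed for each coordinate in grid units, multiplied by $\delta^2$, and summed over the coordinates. Let
\[
\varrho=\delta\sqrt p,\qquad H^2=\sigma^2+\frac1n\sum_i\|\nabla f_i(x^\star)\|^2,
\]
and write $a_k=\E\|\bar x_k-x^\star\|^2$ and $u_k^2=\E U(x_k)$. The mean square error of the local iterates, averaged over the nodes, is at most $a_k+u_k^2$.

\begin{thm}\textbf{(Convergence without error correction)}\label{thm:opt}
Let $t(k)\ge t\ge1$ for all $k$, and set $b=\beta^t$. Suppose that $0<\alpha L\le1/4$ and $\alpha Lb\le(1-b)/30$. Then, from any square-integrable starting point,
\[
a_k\le(1-\alpha\mu)^k(a_0+9u_0^2)+\frac{\alpha\sigma^2}{n\mu}+\frac{192\,\kappa\alpha^2b^2H^2}{(1-b)^2}+\frac{2\varrho H}\mu+27\kappa\varrho^2 .
\]
\end{thm}

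\begin{proof}
Let $F_k=\E f(\bar x_k)-f(x^\star)$ and $G_k^2=\E\|g_k\|_n^2$. We begin with two standard estimates (compare~\cite{unified}). For $d=\frac1n\sum_i\nabla f_i(x_i)$, smoothness and strong convexity give
\begin{gather*}
\langle\bar x-x^\star,d\rangle\ge f(\bar x)-f(x^\star)+\tfrac\mu2\|\bar x-x^\star\|^2-\tfrac L2\|x^\perp\|_n^2,\\
\|d\|^2\le4L\big(f(\bar x)-f(x^\star)\big)+2L^2\|x^\perp\|_n^2 .
\end{gather*}
Since $\alpha L\le1/4$, it follows that
\begin{equation}\label{eq:desc}
\E\|\bar y_{k+1}-x^\star\|^2\le(1-\alpha\mu)a_k-\alpha F_k+\tfrac32\alpha Lu_k^2+\frac{\alpha^2\sigma^2}n .
\end{equation}
The inequality $\frac1n\sum_i\|\nabla f_i(\bar x)-\nabla f_i(x^\star)\|^2\le2L(f(\bar x)-f(x^\star))$ gives
\begin{equation}\label{eq:G}
G_k^2\le3H^2+Z_k,\qquad\text{where }Z_k=6LF_k+3L^2u_k^2 .
\end{equation}

We control the drift through $V_k=a_k+\E\Gamma(x_k)$. By Lemma~\ref{lem:comm}, consensus rounds do not increase this quantity. By the Lipschitz property of $m$, a gradient step increases $\E\Gamma$ by at most
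\[
\alpha\varrho G_k\le\alpha\Big(2\varrho H+3L\varrho^2+\frac{Z_k}{12L}\Big).
\]
Combining this with~\eqref{eq:desc} and $\mu\,\E\Gamma(x_k)\le Lu_k^2$ yields
\begin{equation}\label{eq:Vrec}
V_{k+1}\le(1-\alpha\mu)V_k-\alpha F_k+\tfrac52\alpha Lu_k^2+\frac{\alpha Z_k}{12L}+\frac{\alpha^2\sigma^2}n+2\alpha\varrho H+3\alpha L\varrho^2 .
\end{equation}

Next, apply Lemma~\ref{lem:dis} to each coordinate, with the gradient steps as inputs. Minkowski's inequality gives $u_k\le h_k+2\varrho$, where $h_0=u_0$ and $h_{k+1}=b(h_k+2\alpha G_k)$. Set
\[
\omega=\frac{16\alpha L}{1-b},\qquad\chi=\frac{64\alpha^3Lb^2}{(1-b)^2}.
\]
The steplength conditions imply $\alpha L\le(1-b)/2$, $\omega\le8$ and $\chi\le\alpha/(12L)$. By convexity of the square and~\eqref{eq:G},
\[
\omega h_{k+1}^2\le\omega bh_k^2+\chi G_k^2\le\omega bh_k^2+3\chi H^2+\frac{\alpha Z_k}{12L}.
\]
Add this to~\eqref{eq:Vrec}. The terms in $F_k$ cancel, and those in $u_k^2$ total $3\alpha Lu_k^2\le6\alpha Lh_k^2+24\alpha L\varrho^2$. Moreover, $\omega b+6\alpha L=\omega\big(1-\frac58(1-b)\big)\le\omega(1-\alpha\mu)$. So $\mathcal L_k=V_k+\omega h_k^2$ satisfies
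\[
\mathcal L_{k+1}\le(1-\alpha\mu)\mathcal L_k+\frac{\alpha^2\sigma^2}n+3\chi H^2+2\alpha\varrho H+27\alpha L\varrho^2 .
\]
Unrolling this recursion, with $a_k\le\mathcal L_k$ and $\mathcal L_0\le a_0+9u_0^2$, proves the theorem.
\end{proof}

Rounding contributes the last two terms, and they involve none of $t$, $\alpha$, $\beta$ and $n$. The corresponding terms in~\cite{iw} grow linearly in $t$ and are unbounded as $\alpha\to0$. Our final result treats increasing schedules and improves the bound for large steplengths.

\begin{thm}\textbf{(Convergence of uncorrected S-NEAR-DGD$^+$)}\label{thm:plus}
Let $t(k)\to\infty$ and $0<\alpha L\le1/4$. Then $\limsup_ku_k\le2\varrho$, and
\[
\limsup_{k\to\infty}a_k\le\frac{\alpha\sigma^2}{n\mu}+\min\bigg\{\frac{2\varrho H}\mu+27\kappa\varrho^2,\ \ \frac{\varrho^2}{\alpha\mu}\Big[11+2\theta\ln\Big(1+\frac{2\alpha H}{\varrho\theta}\Big)\Big]\bigg\}.
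\]
\end{thm}

\begin{proof}
Theorem~\ref{thm:opt} applies from a late iteration onward with $b$ arbitrarily small, which gives the first entry of the minimum. Its proof also shows that $a_k$, $u_k$ and $G_k$ are bounded. Let $u_k'=(\E U(y_{k+1}))^{1/2}$. By~\eqref{eq:G},
\[
u_k'\le u_k+\varrho/2+\alpha G_k\le2\alpha H+\big(u_k+\varrho/2+\alpha\sqrt{Z_k}\big).
\]
Lemma~\ref{lem:dis} gives $u_{k+1}\le\beta^{t(k+1)}u_k'+2\varrho$, so $\limsup_ku_k\le2\varrho$.

The bound in Theorem~\ref{thm:drift} is concave in $U$. Jensen's inequality and $\theta\ln(1+\frac{A+B}\theta)\le\theta\ln(1+\frac A\theta)+B$ therefore give
\[
\E\|\bar x_{k+1}-\bar y_{k+1}\|^2\le\varrho^2\Big[3+2\theta\ln\Big(1+\frac{2\alpha H}{\varrho\theta}\Big)\Big]+2\varrho u_k+2\alpha\varrho\sqrt{Z_k}.
\]
The last term is at most $6\alpha L\varrho^2+\alpha F_k+\frac12\alpha Lu_k^2$. The drift has conditional mean zero, so adding~\eqref{eq:desc} bounds $a_{k+1}$. The terms in $F_k$ cancel, and
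\[
\limsup_k\big(3\varrho^2+2\varrho u_k+6\alpha L\varrho^2+2\alpha Lu_k^2\big)\le11\varrho^2 .
\]
This gives the second entry of the minimum.
\end{proof}

\section{Tightness and scalability}\label{sec:tight}

\subsection{Comparison to existing bounds}

At $\alpha=1/(4L)$, the rounding term in Theorem~\ref{thm:plus} is of order $\kappa\varrho^2(1+\theta)$, up to a logarithm. The bound proved in~\cite{iw} for the \emph{corrected} method is of order $\kappa^2\varrho^2/(1-\beta^2)$. For small steplengths, correction does help: without it, the term linear in $\varrho$ is unavoidable.

\begin{prop}\textbf{(Tightness of the error floor)}\label{prop:opt}
Take any network with $n$ even, signs $s_i=\pm1$ summing to zero, and an integer $R\ge1$. Let $f_i(x)=\frac\mu2\|x-s_iR\delta1_p\|^2$, with exact gradients and $x_{i,0}=0$. If $t(k)\to\infty$ and $0<\alpha\mu\le1/(4nR)$, then $\liminf_ka_k\ge\varrho H/(4\mu)$.
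\end{prop}

\begin{proof}
Here $x^\star=0$ and $\varrho H/\mu=p\delta^2R$, so it suffices to treat $p=\delta=1$. The iterates stay in $[-R,R]$. By Theorem~\ref{thm:time}, iteration $k$ ends in agreement with probability tending to one.

Suppose that the nodes agree on an integer $z$. The first rounding of the next iteration moves node $i$ away from $z$ with probability $\alpha\mu|s_iR-z|$. These probabilities sum to $n\alpha\mu R\le1/4$, so exactly one node moves with probability at least $\frac34n\alpha\mu R$. In that event the state has two adjacent levels, and the martingale property gives $|c-z|=1$ with probability $1/n$. Hence
\[
\Var c\ge\tfrac34\alpha\mu R-(\alpha\mu z)^2\ge\tfrac12\alpha\mu R .
\]
Since $\bar y_{k+1}=(1-\alpha\mu)\bar x_k$, we obtain $a_{k+1}\ge(1-2\alpha\mu)a_k+\frac12\alpha\mu R-o(1)$. So $\liminf_ka_k\ge R/4$.
\end{proof}

\subsection{Scalability}

The dependence of the drift on $\theta$ is attained by two weakly coupled clusters.

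\begin{prop}\textbf{(Tightness of the drift bound)}\label{prop:drift}
Let $n\ge4$ be even, let $s\in\{\pm1\}^n$ have mean zero, and let $\mathbf W=\mathbf M+\beta ss^T/n$ with $\theta\ge1$. Let $y=Rs$ for an integer $R$ with $200\le R\le1/(10(1-\beta))$. Then $\Var c\ge\theta\ln(1+R/\theta)/C$.
\end{prop}

\begin{proof}
Write $x^t=\bar x^t1_n+A_ts$. Then $\E A_t=R_t$, where $R_t=R\beta^t$, and Lemma~\ref{lem:dis} gives $\Var A_t\le4R_t+4$. Fix $t$ with $R_t\ge100$, and set $h=1/(R_t(1-\beta))\ge10$. With probability at least $\frac12$ we have $R_t/2\le A_t\le3R_t/2$.

Condition on such a state. For $0\le j<8h$, half of the entries of $\mathbf W^jx^t$ equal $\bar x^t+\beta^jA_t$, and this number decreases in steps of size between $0.4/h$ and $1.5/h$. It therefore crosses an interval $[l+\frac14,l+\frac34]$ with $l\in\mathbb Z$, and stays there for at least $h/5$ consecutive values of $j$. On that interval $v\ge3/16$.

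All entries of $\mathbf W$ are at most $2/n$, so $\nu_r(i,j)\ge n^{-2}(1-2/n)^{r-1-j}$ for $j<r$. Apply the lower bound in~\eqref{eq:meet} with $r-1$ equal to the last of the values of $j$ above. It shows that the $\lceil8h\rceil$ rounds after time $t$ add at least $\min\{h/n,1\}/C$ to the variance of the average. This is at least $\min\{1/n,R_t(1-\beta)\}/C$ per round. Summing over consecutive windows gives
\[
\Var c\ge\frac1C\sum_{t:\,R_t\ge100}\min\Big\{\frac1n,R_t(1-\beta)\Big\}\ge\frac1C\int_{100}^R\frac{\theta\,dA}{\theta+A}\ge\frac\theta C\ln\Big(1+\frac R\theta\Big).\qedhere
\]
\end{proof}

Table~\ref{tab} evaluates our results for lazy simple random walk weights, using known mixing and coalescence times~\cite{lp,kanade}. Its last column follows from Theorem~\ref{thm:rate} in the first two rows and from Theorem~\ref{thm:iff} in the others. On the two-dimensional torus, comparing the expected number of meetings before time $2l$ with the number that follow a first meeting gives
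\[
P(l)\le\frac{2l}{n\sum_{j<l}w^{2j}_{11}}\le\frac{Cl}{n\ln(2+l)} .
\]
Since $D(l)\le e^{-l/(Cn)}$, we get $\Xi\le C/\ln n$. On the ring, both $P(n^2)$ and $D(n^2)$ are bounded below.

\begin{table}[h]
\centering
\begin{tabular}{l c c c}
\hline
\textbf{Network} & $\theta$ & \textbf{Worst-case} $\E T$ & $\varepsilon_R\to0$ \textbf{for fixed} $R$\\
\hline
Complete graph, regular expander & $1/n$ & $n+\ln R$ & yes\\
Torus, dimension $d\ge3$ & $n^{2/d-1}$ & $n+n^{2/d}\ln R$ & yes\\
Torus, dimension $2$ & $1$ & $n\ln(nR)$ & yes\\
Ring & $n$ & $n^2\ln R$ & no\\
\hline
\end{tabular}
\caption{Orders of magnitude for inputs spanning $R\ge2$ grid steps.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:end}

In consensus, stochastic rounding draws its noise from a budget fixed by the spread of the inputs, so additional rounds cannot make the error grow without bound. We have found the order of the agreement time on every network and characterized the networks on which the outcome is asymptotically the ideal rounding of the average. For S-NEAR-DGD, dropping error correction can raise the error floor to order $\varrho H/\mu$, but it does not cause divergence.

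Some gaps remain. The exponents on the two sides of Theorem~\ref{thm:iff} do not match, and Theorem~\ref{thm:drift} is shown to be tight only in the range covered by Proposition~\ref{prop:drift}. Our arguments also need nonnegative weights and independent roundings, so they do not cover accelerated consensus or shared dither.

\begin{thebibliography}{99}
\bibitem{tsitsiklis} J. N. Tsitsiklis, \emph{Problems in Decentralized Decision Making and Computation}. PhD thesis, MIT, 1984.
\bibitem{no} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, 2009.
\bibitem{berahas} A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei, ``Balancing communication and computation in distributed optimization,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{iw} C. Iakovidou and E. Wei, ``S-NEAR-DGD: A flexible distributed stochastic gradient method for inexact communication,'' arXiv:2102.00121, 2021.
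\bibitem{xbk} L. Xiao, S. Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{J. Parallel Distrib. Comput.}, 2007.
\bibitem{frasca} P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, ``Average consensus on networks with quantized communication,'' \emph{Int. J. Robust Nonlinear Control}, 2009.
\bibitem{kar} S. Kar and J. M. F. Moura, ``Distributed consensus algorithms in sensor networks: Quantized data and random link failures,'' \emph{IEEE Trans. Signal Process.}, 2010.
\bibitem{reisizadeh} A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, ``An exact quantized decentralized gradient descent algorithm,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{michelusi} N. Michelusi, ``Decentralized gradient descent: Bottleneck regimes and budget complexity,'' arXiv:2607.12172, 2026.
\bibitem{choco} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{ICML}, 2019.
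\bibitem{noot} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, 2009.
\bibitem{aysal} T. C. Aysal, M. J. Coates, and M. G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Process.}, 2008.
\bibitem{carli} R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, ``Gossip consensus algorithms via quantized communication,'' \emph{Automatica}, 2010.
\bibitem{cooper} C. Cooper, T. Radzik, and T. Shiraga, ``Discrete incremental voting,'' in \emph{OPODIS}, 2023.
\bibitem{berenbrink} P. Berenbrink, C. Cooper, T. G\"otte, L. Hintze, and T. Radzik, ``Discrete incremental voting: New bounds for general graphs and expanders,'' arXiv:2606.06381, 2026.
\bibitem{holley} R. A. Holley and T. M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{Ann. Probab.}, 1975.
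\bibitem{bk} J. van den Berg and H. Kesten, ``Asymptotic density in a coalescing random walk model,'' \emph{Ann. Probab.}, 2000.
\bibitem{oliveira} R. I. Oliveira, ``Mean field conditions for coalescing random walks,'' \emph{Ann. Probab.}, 2013.
\bibitem{li} H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, ``Training quantized nets: A deeper understanding,'' in \emph{NeurIPS}, 2017.
\bibitem{croci} M. Croci and M. B. Giles, ``Effects of round-to-nearest and stochastic rounding in the numerical solution of the heat equation in low precision,'' \emph{IMA J. Numer. Anal.}, 2023.
\bibitem{npss} A. Naor, Y. Peres, O. Schramm, and S. Sheffield, ``Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces,'' \emph{Duke Math. J.}, 2006.
\bibitem{lp} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. AMS, 2017.
\bibitem{unified} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
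\bibitem{kanade} V. Kanade, F. Mallmann-Trenn, and T. Sauerwald, ``On coalescence time in graphs: When is coalescing as fast as meeting?'' in \emph{SODA}, 2019.
\end{thebibliography}

\end{document}
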